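# Sparse polynomial interpolation in rational graded bases on generically shifted grids

Claude

*Autonomous unpublished manuscript*

We consider real linear combinations of at most $M$ polynomials from an arbitrary basis $\varphi_0,\ldots,\varphi_{N-1}\in\mathbb Q[x]$ with $\deg\varphi_n=n$. Take any $2M+2E$ distinct rational nodes and shift them by a common number $a\in[-1,1]$. For almost every $a$, and for $a=2^{-r}$ with $r$ above an explicit bound, we prove that all such combinations can be recovered from their samples in deterministic polynomial time, even if $E$ samples are arbitrarily wrong. If $N\ge 2M$, no smaller fixed set of nodes suffices. The same number of samples works for Jacobi bases with rational parameters on generic Chebyshev grids. It also works for tensor products of rational graded bases at suitably perturbed nodes, in time polynomial in the dimension. The samples may be inexact, but polynomially many correct digits are required. The running time is polynomial in $N$, not in $\log N$.

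*Key words and phrases*: Sparse interpolation, graded basis, orthogonal polynomials, Prony method, outliers, Chebyshev grid, lattice basis reduction.

AMS *Subject Classifications*: 65D05, 68W30, 42C05, 94B35.

## 1 Introduction

The Prony method recovers a sum of $M$ exponentials from $2M$ equidistant samples. This number is optimal, but the method depends on the special form of both the functions and the nodes. We ask whether the optimal number of samples can be reached efficiently without this structure.

We call $\varphi_0,\ldots,\varphi_{N-1}$ a *rational graded basis* if $\varphi_n\in\mathbb Q[x]$ and $\deg\varphi_n=n$. Examples are the power, Chebyshev, Legendre, Laguerre, Hermite and Bernoulli bases, and the monic orthogonal polynomials of any measure with infinite support and rational moments. A polynomial

$$h=\sum_{n=0}^{N-1}c_n\,\varphi_n\qquad(c_n\in\mathbb R)\tag{1.1}$$

is *$M$-sparse* if at most $M$ of the $c_n$ are nonzero. The problem is to find $\boldsymbol c=(c_n)$ from data

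$$y_k=h(x_k)+e_k+f_k\qquad(k=0,\ldots,m-1).\tag{1.2}$$

At most $E$ of the *outliers* $e_k\in\mathbb R$ are nonzero, and their positions and sizes are unknown. The remaining errors satisfy $|f_k|\le\eta$.

For exact data, algorithms with $m=2M$ are known for the power basis (Ben-Or and Tiwari [2]) and for the Pochhammer and Chebyshev bases (Lakshman and Saunders [13]). Potts and Tasche [17] developed Prony-like methods for Chebyshev bases on a Chebyshev grid inside $[-1,1]$. Bases with a recurrence of Chebyshev type are treated in [10]. All these methods use a functional equation which links the basis to the grid.

For other polynomial systems, Potts and Tasche point out that the available Prony method needs derivatives of high order, see [15, 16]. Later methods for Legendre, Gegenbauer and Jacobi expansions use point values and asymptotic approximation by cosines [5, 18]. Recovery by $\ell_1$-minimization [19] uses random nodes, and its sample bounds contain powers of $\log N$.

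With outliers, the gap is large even for the classical bases. Kaltofen and Pernet [11, Corollary 2 and Remark 3] showed that $2M+2E$ positive nodes determine $h$ in the power basis, and left open how to find $h$ efficiently. Improving on [1, 11], Kaltofen and Yang [12] compute a list of candidates from $\lfloor\frac43E+2\rfloor M$ samples in the power basis and from $\lfloor\frac32E+2\rfloor M$ samples in the Chebyshev basis.

Our main result, Theorem 4.1, reaches $m=2M+2E$ in **every** rational graded basis. The nodes are

$$x_k=\xi_k+a,$$

where the distinct rational numbers $\xi_k$ are **arbitrary** and the shift $a$ is generic in an explicit sense. There is an integer $L$, polynomially bounded in the bit length of the basis and of the $\xi_k$, such that for instance every shift $a=2^{-r}$ with $r>L$ is allowed. For this shift, an algorithm that is polynomial in $r$ and in the length of its input returns $\hat{\boldsymbol c}$ with

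$$\|\hat{\boldsymbol c}-\boldsymbol c\|_\infty\le 2^{(3r+2)L}\,\eta .$$

One shift serves all $M$-sparse polynomials and all outliers. Nothing is assumed about the separation of the degrees, or about the size or arithmetic nature of the $c_n$. To our knowledge, the result is new already for $E=0$.

The result concerns complexity and is not a method for double precision arithmetic. The error factor is very large. Moreover, the cost is polynomial in $N$, whereas the linear algebra of the classical Prony method involves only $M$.

The proof has two steps. First we treat the shift as an indeterminate $t$. At $t=\infty$ the nodes $\xi_k+t$ coalesce, and the problem degenerates into two ordinary Prony problems, one for the degrees and one for the outliers. Then lattice basis reduction turns the numerical samples into a vector of rational functions of $t$ which lies in the span of the same unknown columns. Thus we can use the behavior at $t=\infty$ although the actual shift may be tiny.

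Both steps build on earlier ideas. Expansion at a point where all nodes coincide is familiar from proofs of Chebotarëv's theorem [20], and the limiting problem is the derivative-based Prony problem of [15]. Decoding by leading coefficients is used for codes over local rings [6]. Replacing a vector by a simpler one with the same short linear relations is the idea of Frank and Tardos [3], see also [7]. Transcendental numbers were used in place of indeterminates for factoring polynomials in [9]. Lattice reduction was applied to regression in [4], under arithmetic assumptions on the unknown coefficients.

The paper is organized as follows. Section 2 solves the problem for an indeterminate grid parameter, and Section 3 transfers the solution to real parameters and inexact data. Section 4 contains the results for graded bases and for Jacobi bases on Chebyshev grids. Section 5 treats several variables. The examples of Section 6 show which limitations are unavoidable.

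Throughout, $M\ge1$, $E\ge0$ and $m:=2M+2E$. For a matrix $\boldsymbol B$, we write $\boldsymbol B_S$ for the submatrix with columns in $S$, and $\boldsymbol B_{R,S}$ if also the rows are restricted to $R$. For a polynomial, or a vector of polynomials, $|\cdot|_1$ is the sum of the absolute values of all coefficients. Then $|PQ|_1\le|P|_1|Q|_1$, and $|P(a)|\le|P|_1$ for $|a|\le1$. *Polynomial time* always refers to deterministic bit complexity, with polynomials in $t$ stored densely. We use freely that determinants, ranks and solutions of linear systems over $\mathbb Q$ and $\mathbb Q(t)$ are computable in polynomial time.

## 2 Interpolation for an indeterminate grid parameter

Let $\varepsilon$ be one of the functions $1/t$ and $t-1$. Let $\mathcal O\subset\mathbb Q(t)$ be the ring of rational functions without a pole at $\varepsilon=0$. A bar denotes the value at $\varepsilon=0$.

We consider a matrix $\boldsymbol A(t)=(A_{k,n}(t))$ over $\mathbb Q[t]$, with rows $k=0,\ldots,m-1$ and columns $n$ in a finite set $\mathcal I$. In the applications, $A_{k,n}(t)$ is the value of the $n$th basis polynomial at the $k$th node. We call $\boldsymbol A$ *confluent* if

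$$\gamma_n\,A_{k,n}-\sum_{j=0}^{2M-1}g_{j,n}\,(\varepsilon\tau_k)^j\ \in\ \varepsilon^{2M}\mathcal O\tag{2.1}$$

for all $k$ and $n$, where

- $\gamma_n\in\mathbb Q(t)$ is nonzero,
- $\tau_k\in\mathcal O$, and the values $\bar\tau_k$ are distinct,
- $g_{j,n}\in\mathcal O$ and $\bar g_{j,n}=g_j(\lambda_n)$, with distinct numbers $\lambda_n\in\mathbb Q$ and polynomials $g_j\in\mathbb Q[x]$ of exact degree $j$.

We fix positive integers $q,D,H$ with $q\le H$ such that all entries of $q\boldsymbol A$ lie in $\mathbb Z[t]$ and have degree at most $D$ and norm $|\cdot|_1$ at most $H$.

In Sections 2 and 3 we assume that $\boldsymbol A$ is confluent and *effectively given*. The latter means that $\boldsymbol A$ is specified by an input with the following properties.

- The numbers $m$, $D$ and the bit lengths of the indices $n$ are polynomially bounded in the length of the input.
- The data $q,D,H,\tau_k,g_j$ can be computed in polynomial time.
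- Given $n$, the $n$th column, $\gamma_n$ and $\lambda_n$ can be computed in polynomial time. Given $\lambda_n$, so can $n$.

The set $\mathcal I$ may be exponentially large. Sparse vectors are stored by their nonzero entries.

To include the outliers we put

$$\boldsymbol B(t):=q\,\big(\boldsymbol A(t)\quad\boldsymbol I_m\big).$$

A set of columns of $\boldsymbol B$ is *admissible* if it contains at most $M$ columns of the first block and at most $E$ of the second. A coefficient vector is admissible if its support is.

We first recall the classical Prony method in the form needed here.

**Lemma 2.1** *Let $\mu_j=\sum_{\nu=1}^{s}d_\nu\,\theta_\nu^j$ with distinct $\theta_\nu\in\mathbb Q$, nonzero $d_\nu\in\mathbb Q$ and $s\le r$. Then $s$ and all $\theta_\nu,d_\nu$ can be computed from $\mu_0,\ldots,\mu_{2r-1}$ in polynomial time.*

*Proof.* The Hankel matrix $(\mu_{i+j})_{i,j=0}^{r-1}$ equals $\boldsymbol V\operatorname{diag}(d_\nu)\boldsymbol V^{\mathrm T}$ with an $r\times s$ Vandermonde matrix $\boldsymbol V$. So it has rank $s$, and its leading $s\times s$ block is nonsingular. The coefficients of $\prod_\nu(x-\theta_\nu)=x^s+\sum_{j<s}\pi_jx^j$ are therefore the unique solution of $\sum_{j<s}\mu_{i+j}\pi_j=-\mu_{i+s}$ $(0\le i<s)$. The rational roots of this polynomial can be found in polynomial time [14]. A Vandermonde system then gives the $d_\nu$. ∎

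Since the $\bar\tau_k$ are distinct, the matrix $\boldsymbol W:=(\tau_k^j)_{k,j=0}^{m-1}$ is invertible over $\mathcal O$, and $\omega_k:=\prod_{l\ne k}(\tau_k-\tau_l)$ is a unit of $\mathcal O$. We define an $m\times m$ matrix $\boldsymbol U$ by its rows.

- For $0\le j<2M$, row $j$ is $\varepsilon^{-j}$ times row $j$ of $\boldsymbol W^{-1}$.
- For $0\le i<2E$, row $2M+i$ is $\varepsilon^{-2M}\,(\tau_k^i/\omega_k)_{k=0}^{m-1}$.

Let $\boldsymbol\Gamma$ be the diagonal matrix with entries $\gamma_n/q$ for the first block of columns and $\varepsilon^{2M}/q$ for the second. We set

$$\boldsymbol C:=\boldsymbol U\boldsymbol B\boldsymbol\Gamma .$$

**Lemma 2.2** *The entries of $\boldsymbol C$ lie in $\mathcal O$, and*

$$\bar{\boldsymbol C}=\begin{pmatrix}\big(g_j(\lambda_n)\big)_{0\le j<2M,\ n\in\mathcal I}&\boldsymbol O\\[2pt] *&\big(\bar\tau_k^{\,i}/\bar\omega_k\big)_{0\le i<2E,\ 0\le k<m}\end{pmatrix}.\tag{2.2}$$

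*The columns of $\bar{\boldsymbol C}$ in a union of two admissible sets are linearly independent. An admissible rational vector $\boldsymbol p$ can be computed from $\bar{\boldsymbol C}\boldsymbol p$ in polynomial time.*

*Proof.* 1. By (2.1), the $n$th column of $\boldsymbol B\boldsymbol\Gamma$ is

$$\sum_{j=0}^{2M-1}\varepsilon^jg_{j,n}\,(\tau_k^j)_{k=0}^{m-1}+\varepsilon^{2M}\boldsymbol r_n\qquad(\boldsymbol r_n\in\mathcal O^m).$$

Row $j<2M$ of $\boldsymbol U$ maps it into $g_{j,n}+\varepsilon^{2M-j}\mathcal O$. This gives the upper left block of (2.2).

For $0\le l\le m-2$ we have $\sum_k\tau_k^l/\omega_k=0$, because this sum is a divided difference of order $m-1$ of $x^l$. For $i<2E$ and $j<2M$ we have $i+j\le m-2$. Hence the last $2E$ rows of $\boldsymbol U$ annihilate the sum over $j$, and they map $\varepsilon^{2M}\boldsymbol r_n$ into $\mathcal O^{2E}$.

The second block of $\boldsymbol B\boldsymbol\Gamma$ is $\varepsilon^{2M}\boldsymbol I_m$. Row $j<2M$ of $\varepsilon^{2M}\boldsymbol U$ has entries in $\varepsilon\mathcal O$, and row $2M+i$ is $(\tau_k^i/\omega_k)_k$. This proves (2.2).

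2. Since $\deg g_j=j$, an invertible triangular row transformation turns the upper left block into $(\lambda_n^j)$. So any $2M$ or fewer of its columns are independent. Likewise, any $2E$ or fewer columns of the lower right block are independent. The block triangular form gives the asserted independence.

3. After this row transformation, Lemma 2.1 determines the first block of $\boldsymbol p$ from the first $2M$ entries of $\bar{\boldsymbol C}\boldsymbol p$. We compute the corresponding columns of $\bar{\boldsymbol C}$ and subtract their contribution. The last $2E$ entries are then power sums with at most $E$ nodes $\bar\tau_k$. A second application of Lemma 2.1 determines the rest of $\boldsymbol p$. ∎

**Theorem 2.3** *The columns of $\boldsymbol B$ in a union of two admissible sets are linearly independent over $\mathbb Q(t)$. If $\boldsymbol v=\boldsymbol B\boldsymbol p$ with an admissible vector $\boldsymbol p$ over $\mathbb Q(t)$, then the support of $\boldsymbol p$ can be computed from $\boldsymbol v$ in polynomial time.*

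*Proof.* 1. A minor of $\boldsymbol C$ which is nonzero at $\varepsilon=0$ is nonzero in $\mathbb Q(t)$. So the independence passes from $\bar{\boldsymbol C}$ to $\boldsymbol C=\boldsymbol U\boldsymbol B\boldsymbol\Gamma$, and hence to $\boldsymbol B$.

2. Let $S$ be the support of $\boldsymbol p$. Suppose that a subset $J\subseteq S$ is known, initially $J=\emptyset$. Choose a set $R$ of $|J|$ rows such that $\bar{\boldsymbol C}_{R,J}$ is nonsingular, and compute

$$\boldsymbol w:=\boldsymbol U\boldsymbol v-\boldsymbol C_J\,\boldsymbol C_{R,J}^{-1}\,(\boldsymbol U\boldsymbol v)_R .$$

Then $\boldsymbol w_R=\boldsymbol 0$. Further $\boldsymbol w=\boldsymbol C\boldsymbol p'$, where $\boldsymbol p'$ is supported in $S$ and agrees with $\boldsymbol\Gamma^{-1}\boldsymbol p$ outside $J$. If $\boldsymbol w=\boldsymbol 0$, then $\boldsymbol p'=\boldsymbol 0$, and so $J=S$.

Otherwise write $\boldsymbol p'=\varepsilon^l\boldsymbol p''$ with $l\in\mathbb Z$, where $\boldsymbol p''$ has entries in $\mathcal O$ and $\bar{\boldsymbol p}''\ne\boldsymbol 0$. By Lemma 2.2 we have $\bar{\boldsymbol C}\bar{\boldsymbol p}''\ne\boldsymbol 0$. Thus $l$ is the largest integer with $\varepsilon^{-l}\boldsymbol w\in\mathcal O^m$, and the value of $\varepsilon^{-l}\boldsymbol w$ at $\varepsilon=0$ is $\bar{\boldsymbol C}\bar{\boldsymbol p}''$. Both can be read off from $\boldsymbol w$, and Lemma 2.2 yields $\bar{\boldsymbol p}''$.

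The support of $\bar{\boldsymbol p}''$ lies in $S$. It does not lie in $J$, since $(\bar{\boldsymbol C}\bar{\boldsymbol p}'')_R=\boldsymbol 0$ and $\bar{\boldsymbol C}_{R,J}$ is nonsingular. We add this support to $J$ and repeat. There are at most $M+E+1$ rounds. Each starts afresh from $\boldsymbol v$ and $J$, and so takes polynomial time. ∎

We shall also run this procedure on vectors $\boldsymbol v$ which may not have the required form. It is then aborted as soon as a step cannot be carried out or its polynomial time bound is exceeded.

## 3 Interpolation for a real grid parameter

Now we are given only numerical samples at one value $t=a$. We introduce the constants

$$D_1:=mD,\qquad H_1:=(mH)^m,\qquad n_0:=m(D_1+1),\qquad G:=2^{n_0+1}H_1,$$

$$L:=\big\lceil\log_2\big(4m^2G^mH_1^2\big)\big\rceil=O\big(m^3D+m^2\log(mH)\big).\tag{3.1}$$

Every minor of $\boldsymbol B$ has degree at most $D_1$ and norm at most $H_1$. Note that $mD_1\le L$ and $H_1\le G^m\le2^L$.

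For positive integers $L$ and $b$, a number $a\in[-1,1]$ is called *$(L,b)$-generic* if

$$|P(a)|\ge2^{-b}\quad\text{for all nonzero }P\in\mathbb Z[t]\text{ with }\deg P\le L,\ |P|_1\le2^L.\tag{3.2}$$

**Lemma 3.1**

(i) *For fixed $L$, all but finitely many $a\in[-1,1]$ are $(L,b)$-generic for some $b$.*

(ii) *A rational $a\in[-1,1]$ with reduced denominator $Q>2^L$ is $(L,b)$-generic for $b\ge L\log_2Q$.*

(iii) *For almost every $a\in[-1,1]$ there is an integer $C_a$ such that $a$ is $(L,C_aL^3)$-generic for all $L\ge1$.*

(iv) *If $a$ is $(L,b)$-generic, $\tilde a\in[-1,1]$ and $|a-\tilde a|\le2^{-b-2L-1}$, then $\tilde a$ is $(L,b+1)$-generic.*

*Proof.* There are at most $2^{(L+1)(L+2)}$ polynomials in (3.2). Excluding their roots gives (i).

In (ii), $Q$ cannot divide the leading coefficient of $P$. Hence $Q^LP(a)$ is a nonzero integer.

If $|P(a)|<2^{-b}$, then $a$ lies within $2^{-b/L}$ of a complex root of $P$. So the numbers which are not $(L,b)$-generic have measure at most $2L\cdot2^{(L+1)(L+2)-b/L}$. For $b=10L^3$ this is at most $2^{-L}$. By the Borel–Cantelli lemma, almost every $a$ is $(L,10L^3)$-generic for all large $L$. Almost every $a$ is also transcendental, so the remaining values of $L$ are covered by enlarging the constant. This proves (iii).

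Finally, (iv) follows from $|P'|\le L\,2^L\le2^{2L}$ on $[-1,1]$. ∎

Let $S$ be admissible. By Theorem 2.3 we can choose a set $R=R(S)$ of $|S|$ rows such that the polynomial $\Delta_S:=\det\boldsymbol B_{R,S}$ is nonzero. We define an $m\times m$ matrix $\boldsymbol\Pi_S$ by

$$\boldsymbol\Pi_S\,\boldsymbol v:=\Delta_S\,\big(\boldsymbol v-\boldsymbol B_S\,\boldsymbol B_{R,S}^{-1}\,\boldsymbol v_R\big),\tag{3.3}$$

with $\Delta_\emptyset:=1$ and $\boldsymbol\Pi_\emptyset:=\boldsymbol I_m$.

**Lemma 3.2** *The null space of $\boldsymbol\Pi_S$ over $\mathbb Q(t)$ is the column space of $\boldsymbol B_S$. The rows with index in $R(S)$ vanish. Every row lies in $\mathbb Z[t]^m$ and has degree at most $D_1$ and norm at most $H_1$.*

*Proof.* The first two assertions follow from (3.3). For $k\notin R$, the Schur complement formula gives

$$(\boldsymbol\Pi_S\boldsymbol v)_k=\det\begin{pmatrix}\boldsymbol B_{R,S}&\boldsymbol v_R\\ \boldsymbol B_{\{k\},S}&v_k\end{pmatrix}.$$

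So row $k$ has at most $|S|+1\le m$ nonzero entries, and up to sign they are minors of order $|S|$ of $\boldsymbol B$. Its norm is at most $(|S|+1)!\,H^{|S|}\le H_1$. ∎

The next lemma leads from numbers back to rational functions. It replaces a numerical vector by a vector over $\mathbb Q(t)$ which satisfies all its short approximate relations exactly.

**Lemma 3.3** *Let $a$ be rational and $(L,b)$-generic, and put $K:=2^{b+1}mG^m$. Given $\boldsymbol w\in\mathbb Q^m$ with $\|\boldsymbol w\|_\infty=1$, one can compute a nonzero $\boldsymbol v\in\mathbb Q(t)^m$ such that $\boldsymbol z^{\mathrm T}\boldsymbol v=0$ for every $\boldsymbol z\in\mathbb Z[t]^m$ with*

$$\deg\boldsymbol z\le D_1,\qquad|\boldsymbol z|_1\le H_1,\qquad|\boldsymbol z(a)^{\mathrm T}\boldsymbol w|\le H_1/K.\tag{3.4}$$

*The time is polynomial in $L$, $b$ and the bit lengths of $a$ and $\boldsymbol w$.*

*Proof.* 1. Identify a vector $\boldsymbol z\in\mathbb Z[t]^m$ of degree at most $D_1$ with its $n_0$ coefficients. The points

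$$\big(\boldsymbol z,\ K\,\boldsymbol z(a)^{\mathrm T}\boldsymbol w\big)\in\mathbb Q^{n_0+1}$$

form a lattice of rank $n_0$. The algorithm of Lenstra, Lenstra and Lovász [14, (1.7) and (1.26)] computes in polynomial time a basis $\boldsymbol u_1,\ldots,\boldsymbol u_{n_0}$ of this lattice whose Gram–Schmidt vectors $\boldsymbol u_i^*$ satisfy

$$\|\boldsymbol u_j\|_2\le2^{(i-1)/2}\,\|\boldsymbol u_i^*\|_2\qquad(j\le i).$$

Let $i_0$ be the largest index with $\|\boldsymbol u_{i_0}^*\|_2\le2H_1$, or $i_0=0$ if there is none. Let $\boldsymbol z_1,\ldots,\boldsymbol z_{i_0}$ be the polynomial vectors belonging to $\boldsymbol u_1,\ldots,\boldsymbol u_{i_0}$.

A lattice vector whose last nonzero coordinate in this basis has index $i$ has length at least $\|\boldsymbol u_i^*\|_2$. A vector $\boldsymbol z$ with (3.4) gives a lattice vector of length at most $2H_1$. Hence it is an integer combination of $\boldsymbol z_1,\ldots,\boldsymbol z_{i_0}$.

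2. We show that $\boldsymbol z_1,\ldots,\boldsymbol z_{i_0}$ do not span $\mathbb Q(t)^m$. For $j\le i_0$ we have $\|\boldsymbol u_j\|_2\le2^{n_0/2+1}H_1$. Since $\sqrt{n_0}\le2^{n_0/2}$, it follows that

$$|\boldsymbol z_j|_1\le G,\qquad|\boldsymbol z_j(a)^{\mathrm T}\boldsymbol w|\le G/K.$$

Suppose that $m$ of these vectors are the rows of a matrix $\boldsymbol Z$ with $P:=\det\boldsymbol Z\ne0$. Then $\deg P\le mD_1\le L$ and $|P|_1\le G^m\le2^L$. The cofactors of $\boldsymbol Z(a)$ have modulus at most $G^{m-1}$. From $P(a)\,\boldsymbol w=\operatorname{adj}\boldsymbol Z(a)\cdot\boldsymbol Z(a)\,\boldsymbol w$ and $\|\boldsymbol w\|_\infty=1$ we obtain

$$|P(a)|\le m\,G^{m-1}\cdot G/K=2^{-b-1}.$$

This contradicts (3.2).

3. Consequently the system $\boldsymbol z_j^{\mathrm T}\boldsymbol v=0$ $(j\le i_0)$ has a nonzero solution over $\mathbb Q(t)$. By step 1, any such solution has the required property. ∎

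One application of Lemma 3.3 may reveal only a part of the support, for example if the coefficients differ greatly in size. We therefore eliminate the columns already found and repeat.

**Algorithm 3.4** *(Sparse interpolation for a generic grid parameter)*

*Input:* $\boldsymbol A$, $M$, $E$, $b$, a rational $(L,b)$-generic number $a$, and $\boldsymbol y\in\mathbb Q^m$.

1. Set $T:=\emptyset$.
2. With $R=R(T)$, store the candidate $\boldsymbol p^{(T)}$ which equals $\boldsymbol B_{R,T}(a)^{-1}q\boldsymbol y_R$ on $T$ and vanishes elsewhere. Compute $\boldsymbol w^{(T)}:=\boldsymbol\Pi_T(a)\,q\boldsymbol y$. If $\boldsymbol w^{(T)}=\boldsymbol 0$, go to step 5.
3. Apply Lemma 3.3 to $\boldsymbol w^{(T)}/\|\boldsymbol w^{(T)}\|_\infty$ to obtain $\boldsymbol v$.
4. Run the procedure of Theorem 2.3 on $\boldsymbol v$. If it returns a set $J\not\subseteq T$ such that $T\cup J$ is admissible, replace $T$ by $T\cup J$ and go to step 2.
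5. Choose a stored candidate $\hat{\boldsymbol p}$ for which $\|q\boldsymbol y-\boldsymbol B(a)\hat{\boldsymbol p}\|_\infty$ is smallest.

*Output:* the admissible vector $\hat{\boldsymbol p}=(\hat{\boldsymbol c},\hat{\boldsymbol e})$.

The algorithm does not need to know the size of the errors.

**Theorem 3.5** *Let $\boldsymbol A$ be confluent and effectively given, and let $a$ be rational and $(L,b)$-generic. Then Algorithm 3.4 runs in time polynomial in $b$ and the bit length of its input. For every real admissible vector $\boldsymbol p$,*

$$\|\hat{\boldsymbol p}-\boldsymbol p\|_\infty\le2^{3b+L}\,\|q\boldsymbol y-\boldsymbol B(a)\boldsymbol p\|_\infty .$$

*Proof.* 1. By (3.2), every minor of $\boldsymbol B$ which is a nonzero polynomial has modulus at least $2^{-b}$ at $a$. In particular, step 2 of the algorithm is well defined. There are at most $M+E+1$ rounds. Each starts afresh from the input and $T$, and so takes polynomial time.

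2. Let $S$ be the support of $\boldsymbol p$. Put $\boldsymbol r:=q\boldsymbol y-\boldsymbol B(a)\boldsymbol p$ and $\delta:=\|\boldsymbol r\|_\infty$. We claim that a round with

$$T\subseteq S,\qquad\|\boldsymbol w^{(T)}\|_\infty>KH_1\delta\tag{3.5}$$

replaces $T$ by a strictly larger subset of $S$.

We have

$$\boldsymbol w^{(T)}=\boldsymbol\Pi_T(a)\boldsymbol B(a)\boldsymbol p+\boldsymbol\Pi_T(a)\,\boldsymbol r .$$

By (3.3) and $T\subseteq S$, the first term lies in the real column space of $\boldsymbol B_S(a)$. So it is annihilated by $\boldsymbol\Pi_S(a)$. The second term has maximum norm at most $H_1\delta$. Thus every row $\boldsymbol z^{\mathrm T}$ of $\boldsymbol\Pi_S$ satisfies

$$|\boldsymbol z(a)^{\mathrm T}\boldsymbol w^{(T)}|\le H_1^2\,\delta<\frac{H_1}{K}\,\|\boldsymbol w^{(T)}\|_\infty .$$

By Lemma 3.2 these rows satisfy (3.4) for the normalized vector. So do the unit vectors with index in $R(T)$, because $\boldsymbol w^{(T)}$ vanishes on $R(T)$. Hence Lemma 3.3 yields

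$$\boldsymbol v\ne\boldsymbol 0,\qquad\boldsymbol\Pi_S\boldsymbol v=\boldsymbol 0,\qquad\boldsymbol v_{R(T)}=\boldsymbol 0 .$$

By Lemma 3.2, $\boldsymbol v=\boldsymbol B\boldsymbol p^\circ$ with a nonzero vector $\boldsymbol p^\circ$ over $\mathbb Q(t)$ whose support $J$ lies in $S$. Since $\boldsymbol B_{R(T),T}$ is nonsingular, $J\not\subseteq T$. By Theorem 2.3, step 4 finds $J$. This proves the claim.

3. The algorithm starts with $T=\emptyset$, and $S$ is finite. So it reaches a set $T$ with $\|\boldsymbol w^{(T)}\|_\infty\le KH_1\delta$. By (3.3),

$$q\boldsymbol y-\boldsymbol B(a)\boldsymbol p^{(T)}=\boldsymbol w^{(T)}/\Delta_T(a).$$

Whatever happens in later rounds, the residual of $\hat{\boldsymbol p}$ is therefore at most $2^bKH_1\delta$. It follows that

$$\|\boldsymbol B(a)(\hat{\boldsymbol p}-\boldsymbol p)\|_\infty\le2^{b+1}KH_1\delta .$$

4. The vector $\hat{\boldsymbol p}-\boldsymbol p$ is supported in a union of two admissible sets. By Theorem 2.3, the corresponding columns of $\boldsymbol B$ have a nonzero maximal minor. At $a$, this minor has modulus at least $2^{-b}$, and its cofactors have modulus at most $H_1$. Cramer's rule gives

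$$\|\hat{\boldsymbol p}-\boldsymbol p\|_\infty\le2^bmH_1\cdot2^{b+1}KH_1\delta=2^{3b}\cdot4m^2G^mH_1^2\,\delta\le2^{3b+L}\delta .$$

This completes the proof. ∎

**Corollary 3.6** *Let $\boldsymbol A$ be confluent and effectively given. Let $a$ be a real $(L,b)$-generic number, and let*

$$\tilde a\in\mathbb Q\cap[-1,1],\qquad|a-\tilde a|\le2^{-b-2L-1}.\tag{3.6}$$

*Let $\boldsymbol y=\boldsymbol A(a)\boldsymbol c+\boldsymbol e+\boldsymbol f\in\mathbb Q^m$, where the real vectors $\boldsymbol c$ and $\boldsymbol e$ have at most $M$ and $E$ nonzero entries, respectively, and $\|\boldsymbol f\|_\infty\le\eta$. Then Algorithm 3.4, run with $\tilde a$ and $b+1$, returns $\hat{\boldsymbol c}$ with*

$$\|\hat{\boldsymbol c}-\boldsymbol c\|_\infty\le2^{3b+2L}\big(\eta+|a-\tilde a|\,\|\boldsymbol c\|_\infty\big).\tag{3.7}$$

*Proof.* By Lemma 3.1 (iv), $\tilde a$ is $(L,b+1)$-generic. The entries of $q\boldsymbol A$ have Lipschitz constant at most $DH$ on $[-1,1]$. For $\boldsymbol p=(\boldsymbol c,\boldsymbol e)$ this gives

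$$\|q\boldsymbol y-\boldsymbol B(\tilde a)\boldsymbol p\|_\infty\le H\eta+MDH\,|a-\tilde a|\,\|\boldsymbol c\|_\infty .$$

Now apply Theorem 3.5 and use $8MDH\le2^L$. ∎

## 4 Sparse polynomial interpolation in graded bases

It remains to verify the condition (2.1). For shifted nodes this requires nothing but the degrees of the basis polynomials.

**Theorem 4.1** *Let $\varphi_0,\ldots,\varphi_{N-1}$ be a rational graded basis, given by all its coefficients. Let $m=2M+2E$, and let $\xi_0,\ldots,\xi_{m-1}$ be distinct rational numbers. From these data one can compute in polynomial time an integer $L$, bounded by a polynomial in their bit length, with the following property.*

*Let $a$ be $(L,b)$-generic and let $\tilde a$ satisfy (3.6). Let $h$ be any real $M$-sparse polynomial (1.1). Let $y_k\in\mathbb Q$ be samples (1.2) at the nodes $x_k=\xi_k+a$, with at most $E$ outliers and $|f_k|\le\eta$. Then a vector $\hat{\boldsymbol c}$ with at most $M$ nonzero entries and*

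$$\|\hat{\boldsymbol c}-\boldsymbol c\|_\infty\le2^{3b+2L}\big(\eta+|a-\tilde a|\,\|\boldsymbol c\|_\infty\big)$$

*can be computed deterministically, in time polynomial in $b$ and the bit length of the basis, the $\xi_k$, $\tilde a$ and the $y_k$.*

*Proof.* Put $A_{k,n}(t):=\varphi_n(t+\xi_k)$ and $\varepsilon:=1/t$. Let $\ell_n$ be the leading coefficient of $\varphi_n$. Taylor expansion at $t$ gives

$$\frac{\varepsilon^n}{\ell_n}\,A_{k,n}=\sum_{j\ge0}g_{j,n}\,(\varepsilon\xi_k)^j,\qquad g_{j,n}:=\frac{\varepsilon^{n-j}\,\varphi_n^{(j)}(1/\varepsilon)}{j!\,\ell_n}.$$

Each $g_{j,n}$ is a polynomial in $\varepsilon$ with constant term $\binom nj$. This includes the case $j>n$, where both vanish. The terms with $j\ge2M$ lie in $\varepsilon^{2M}\mathcal O$. Hence (2.1) holds with

$$\gamma_n=\varepsilon^n/\ell_n,\qquad\tau_k=\xi_k,\qquad\lambda_n=n,\qquad g_j(x)=\binom xj .$$

The whole matrix $\boldsymbol A$, a common denominator $q$ and a bound $H$ can be computed in polynomial time, and we may take $D=N$. So $\boldsymbol A$ is confluent and effectively given. Define $L$ by (3.1) and apply Theorem 3.5 and Corollary 3.6. ∎

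Lemma 3.1 turns the assumption on $a$ into the following statements.

**Corollary 4.2** *In the setting of Theorem 4.1 the following holds.*

(i) *For $a=\pm2^{-r}$ with an integer $r>L$, one obtains $\|\hat{\boldsymbol c}-\boldsymbol c\|_\infty\le2^{(3r+2)L}\eta$ in time polynomial in $r$ and the bit length of the input.*

(ii) *For a given basis and given $\xi_k$, the theorem applies to all but finitely many $a\in[-1,1]$, with $b$ depending on $a$.*

(iii) *For almost every $a\in[-1,1]$, the theorem applies with $b=C_aL^3$, simultaneously for all $M,E,N$, all rational graded bases and all distinct rational $\xi_k$.*

*Proof.* For (i), take $\tilde a=a$ and $b=rL$ in Lemma 3.1 (ii). The other parts follow from Lemma 3.1 (i) and (iii). ∎

**Remark 4.3** Suppose that all nonzero coefficients satisfy $|c_n|\ge c_*$ and that the right side of (3.7) is less than $c_*/2$. Then the degrees occurring in $h$ are exactly those $n$ with $|\hat c_n|>c_*/2$. If the $\xi_k$ lie in an open interval, a small shift keeps all nodes in this interval. In particular, for $\varphi_n=x^n$ we obtain the decoder sought in [11, Remark 3] for generic translates of any positive rational nodes, in time polynomial in the degree bound. □

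For Jacobi polynomials $P_n^{(\alpha,\beta)}$ the shift is unnecessary, because the parameter of a Chebyshev grid can take its place. Let $T_s$ denote the Chebyshev polynomial of first kind and degree $s$.

**Theorem 4.4** *Let $\alpha,\beta>-1$ be rational, and let $0\le s_0<\ldots<s_{m-1}$ be any integers, where $m=2M+2E$. Then the conclusion of Theorem 4.1 holds for the basis $P_n^{(\alpha,\beta)}$ $(0\le n<N)$ and the nodes*

$$x_k=T_{s_k}(a)=\cos(s_k\arccos a),$$

*where $a$ is $(L,b)$-generic. Here $L$ is polynomially bounded in $N$, $s_{m-1}$ and the bit length of $\alpha,\beta$. The time is polynomial in these quantities, in $b$, and in the bit length of $\tilde a$ and the $y_k$.*

*Proof.* Put $\lambda_n:=n(n+\alpha+\beta+1)$. These numbers are strictly increasing for $n\ge0$. We use the hypergeometric representation

$$\frac{P_n^{(\alpha,\beta)}(x)}{P_n^{(\alpha,\beta)}(1)}=\sum_{j\ge0}\frac{(-n)_j\,(n+\alpha+\beta+1)_j}{j!\,(\alpha+1)_j}\Big(\frac{1-x}2\Big)^j .$$

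Since $(i-n)(n+\alpha+\beta+1+i)=\lambda_i-\lambda_n$, the right side equals

$$\sum_{j\ge0}g_j(\lambda_n)\,(x-1)^j,\qquad g_j(\lambda):=\frac{\prod_{i=0}^{j-1}(\lambda-\lambda_i)}{2^j\,j!\,(\alpha+1)_j}.$$

Let $\varepsilon:=t-1$. Then $T_{s_k}(t)-1=\varepsilon\tau_k$ with a polynomial $\tau_k$, and the values $\bar\tau_k=T_{s_k}'(1)=s_k^2$ are distinct. So $A_{k,n}(t):=P_n^{(\alpha,\beta)}(T_{s_k}(t))$ satisfies (2.1) with $\gamma_n=1/P_n^{(\alpha,\beta)}(1)$ and $g_{j,n}=g_j(\lambda_n)$.

We may take $D=Ns_{m-1}$. The matrix is effectively given when $N$ and the $s_k$ are written in unary. Now apply Theorem 3.5 and Corollary 3.6. ∎

For $s_k=k$ and $E=0$, these are the first $2M$ nodes of the grid in [17], with its parameter $\cos\frac{\pi}{2N-1}$ replaced by a generic number. This number may be arbitrarily close to the original one, for which we make no claim. In this sense Theorem 2.6 of [17] extends to the Legendre basis and to all Jacobi bases with rational parameters, without derivatives and without an asymptotic approximation.

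## 5 Sparse polynomial interpolation in several variables

For each $i=1,\ldots,d$, let $\varphi_{i,0},\ldots,\varphi_{i,N-1}$ be a rational graded basis. We consider the $N^d$ products

$$\Phi_{\boldsymbol n}(x_1,\ldots,x_d):=\prod_{i=1}^d\varphi_{i,n_i}(x_i)\qquad\big(\boldsymbol n\in\{0,\ldots,N-1\}^d\big).$$

For monomials, $2M$ exact samples suffice in every dimension [2]. For multivariate Chebyshev polynomials, the number of evaluations in the Prony method of Hubert and Singer [8] grows with the dimension. We show that it need not do so for any of the bases $\Phi_{\boldsymbol n}$.

Given arbitrary points $\boldsymbol\xi_k=(\xi_{k,i})_{i=1}^d\in\mathbb Q^d$ $(k=0,\ldots,m-1)$, we define nodes $\boldsymbol x_k(t)$ by

$$x_{k,i}(t):=\xi_{k,i}+\sum_{l=0}^{2M-1}\frac{(kN^{i-1})^l}{l!}\;t^{2M-l},\tag{5.1}$$

where $0^0:=1$. Note that $\boldsymbol x_k(t)\to\boldsymbol\xi_k$ as $t\to0$.

**Theorem 5.1** *The conclusion of Theorem 4.1 holds for real combinations of at most $M$ products $\Phi_{\boldsymbol n}$ and the $m=2M+2E$ nodes $\boldsymbol x_k(a)$, where $a$ is $(L,b)$-generic. Here $L$ is polynomially bounded in the bit length of the $d$ univariate bases and the points $\boldsymbol\xi_k$. The time is polynomial in this length, in $b$, and in the bit length of $\tilde a$ and the $y_k$.*

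*Proof.* 1. Put $A_{k,\boldsymbol n}(t):=\Phi_{\boldsymbol n}(\boldsymbol x_k(t))$ and $\varepsilon:=1/t$. Congruences are taken modulo $\varepsilon^{2M}$ in the ring of formal power series $\mathbb Q[[\varepsilon]]$. By (5.1), $X_{k,i}:=\varepsilon^{2M}x_{k,i}$ is a polynomial in $\varepsilon$ with

$$X_{k,i}\equiv\exp(kN^{i-1}\varepsilon).$$

If $\ell_{i,n}$ is the leading coefficient of $\varphi_{i,n}$, then

$$\varepsilon^{2Mn}\,\varphi_{i,n}(x_{k,i})/\ell_{i,n}\equiv X_{k,i}^{\,n},$$

because every lower term of $\varphi_{i,n}$ acquires a factor $\varepsilon^{2M}$. We set

$$\gamma_{\boldsymbol n}:=\prod_{i=1}^d\frac{\varepsilon^{2Mn_i}}{\ell_{i,n_i}},\qquad\lambda_{\boldsymbol n}:=\sum_{i=1}^dn_iN^{i-1}.$$

Then $\gamma_{\boldsymbol n}A_{k,\boldsymbol n}$ is a polynomial in $\varepsilon$ and

$$\gamma_{\boldsymbol n}A_{k,\boldsymbol n}\equiv\exp(\lambda_{\boldsymbol n}k\varepsilon)\equiv\sum_{j=0}^{2M-1}\frac{\lambda_{\boldsymbol n}^j}{j!}\,(\varepsilon k)^j .$$

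This is (2.1) with $\tau_k=k$ and $g_j(\lambda)=\lambda^j/j!$. The $\lambda_{\boldsymbol n}$ are distinct, since the $n_i$ are their digits in base $N$.

2. These digits recover $\boldsymbol n$ from $\lambda_{\boldsymbol n}$ in polynomial time. The $mdN$ polynomials $\varphi_{i,n}(x_{k,i}(t))$ can be computed in polynomial time. Let $q_0$ be a common denominator for them, and let the integer $H_0\ge q_0$ bound their norms after multiplication by $q_0$. Each entry of $\boldsymbol A$ is a product of $d$ of these polynomials. So we may take $q=q_0^d$, $H=H_0^d$ and $D=2MdN$, and any given column can be computed in polynomial time.

Thus $\boldsymbol A$ is confluent and effectively given, and Theorem 3.5 and Corollary 3.6 apply. ∎

## 6 Examples

The first example illustrates the mechanism of Section 2. The other three concern the limits of Theorem 4.1.

**Example 6.1** Let $M=1$, $E=0$, $\xi_0=0$ and $\xi_1=1$. A nonzero vector in the span of the $n$th column has the form $\boldsymbol v=p(t)\,(\varphi_n(t),\varphi_n(t+1))^{\mathrm T}$ with an unknown $p\in\mathbb Q(t)$. Here $\boldsymbol U\boldsymbol v=(v_0,\ t(v_1-v_0))^{\mathrm T}$, and Theorem 2.3 reduces to the formula

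$$n=\lim_{t\to\infty}\frac{t\,(v_1(t)-v_0(t))}{v_0(t)} .$$

It is the same for all graded bases. □

**Example 6.2** The number of samples cannot be reduced. Suppose that the basis has at least $2M$ elements, and fix any $m'<2M+2E$ nodes. Some nontrivial combination of $2M$ basis polynomials vanishes at the first $\min\{m',2M-1\}$ nodes. Write it as $h_1-h_2$ with distinct $M$-sparse polynomials $h_1$ and $h_2$. Their values differ at no more than $2E$ nodes.

Split these nodes into two sets of size at most $E$. Take the values of $h_1$ on the first set and those of $h_2$ everywhere else. The resulting data come from both polynomials with at most $E$ outliers and $\eta=0$. The same argument applies in several variables. □

**Example 6.3** Some shifts must be excluded. Let $N>m$, and let $\omega(x):=\prod_k(x-\xi_k)$. For $n\ge m$ we may choose $\varphi_n=x^{n-m}\omega+\psi_n$ with any $\psi_n\in\mathbb Q[x]$ of degree less than $m$. At $a=0$, the columns $(\varphi_n(\xi_k))_k$ with $n\ge m$ then form an arbitrary rational matrix. For $\psi_m=0$, the 1-sparse polynomial $\varphi_m$ cannot even be distinguished from zero. Theorem 4.1 nevertheless applies to each of these bases after an arbitrarily small generic shift. □

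**Example 6.4** An exponential error factor cannot be avoided in this generality. Take the power basis with $N\ge4M$ and any nodes in $[-1,1]$. The polynomial $T_{4M-1}$ has $2M$ terms, leading coefficient $2^{4M-2}$, and modulus at most $1$ at the nodes. Write $T_{4M-1}=h_1-h_2$ with $M$-sparse $h_1$ and $h_2$.

The values of $(h_1+h_2)/2$ are samples of both polynomials with $\eta=1/2$. For one of them, every method has a coefficient error of at least $2^{4M-2}\eta$. Our factor $2^{3b+2L}$ is far larger than this lower bound, and we do not claim that it is sharp. □

## References

[1] A. Arnold and E. L. Kaltofen. Error-correcting sparse interpolation in the Chebyshev basis. In *Proc. ISSAC 2015*, pages 21–28.

[2] M. Ben-Or and P. Tiwari. A deterministic algorithm for sparse multivariate polynomial interpolation. In *Proc. STOC 1988*, pages 301–309.

[3] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

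[4] D. Gamarnik, E. C. Kızıldağ, and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. *IEEE Trans. Inform. Theory*, 67:8109–8139, 2021.

[5] A. Gilbert, A. Gu, C. Ré, A. Rudra, and M. Wootters. Sparse recovery for orthogonal polynomial transforms. In *Proc. ICALP 2020*.

[6] M. Greferath and U. Vellbinger. Efficient decoding of $\mathbb Z_{p^k}$-linear codes. *IEEE Trans. Inform. Theory*, 44:1288–1291, 1998.

[7] J. Håstad, B. Just, J. C. Lagarias, and C. P. Schnorr. Polynomial time algorithms for finding integer relations among real numbers. *SIAM J. Comput.*, 18:859–881, 1989.

[8] E. Hubert and M. F. Singer. Sparse interpolation in terms of multivariate Chebyshev polynomials. *Found. Comput. Math.*, 22:1801–1862, 2022.

[9] M.-P. van der Hulst and A. K. Lenstra. Factorization of polynomials by transcendental evaluation. In *Proc. EUROCAL 1985*, pages 138–145.

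[10] E. Imamoglu, E. L. Kaltofen, and Z. Yang. Sparse polynomial interpolation with arbitrary orthogonal polynomial bases. In *Proc. ISSAC 2018*, pages 223–230.

[11] E. L. Kaltofen and C. Pernet. Sparse polynomial interpolation codes and their decoding beyond half the minimal distance. In *Proc. ISSAC 2014*. arXiv:1403.3594.

[12] E. L. Kaltofen and Z.-H. Yang. Sparse interpolation with errors in Chebyshev basis beyond redundant-block decoding. *IEEE Trans. Inform. Theory*, 67:232–243, 2021. arXiv:1912.05719.

[13] Y. N. Lakshman and B. D. Saunders. Sparse polynomial interpolation in nonstandard bases. *SIAM J. Comput.*, 24:387–397, 1995.

[14] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 261:515–534, 1982.

[15] T. Peter and G. Plonka. A generalized Prony method for reconstruction of sparse sums of eigenfunctions of linear operators. *Inverse Problems*, 29:025001, 2013.

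[16] T. Peter, G. Plonka, and D. Roşca. Representation of sparse Legendre expansions. *J. Symbolic Comput.*, 50:159–169, 2013.

[17] D. Potts and M. Tasche. Sparse polynomial interpolation in Chebyshev bases. *Linear Algebra Appl.*, 441:61–87, 2014.

[18] D. Potts and M. Tasche. Reconstruction of sparse Legendre and Gegenbauer expansions. *BIT*, 56:1019–1043, 2016.

[19] H. Rauhut and R. Ward. Sparse Legendre expansions via $\ell_1$-minimization. *J. Approx. Theory*, 164:517–533, 2012.

[20] T. Tao. An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.*, 12:121–127, 2005.
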